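# Universal approximation by one layer of discrete perceptrons with an arbitrary output gate: a criterion and the sharp worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper it is determined which output gates make one layer of discrete perceptrons a universal approximator in measure. The alternation of a Boolean gate is the largest number of times its output can change while each input changes at most once. A family of Boolean gates is shown to be universal, in every dimension and for every input distribution, if and only if its alternation is unbounded. The criterion extends to outputs in any separable metric space. The main idea is to construct half-spaces that, outside a set of small measure, are nested and have consecutive differences of small diameter. For uniform inputs in $[0,1]^d$, $d\ge2$, and a fixed target set with a regular boundary, every gate of alternation $a$ achieves error $O(1/\log a)$. This order is optimal for the worst gate whenever the target has positive volume and stays away from the boundary of the cube. For the cascade of multiplexed dual output perceptrons, the upper bound holds with short integer weights, and a universally consistent learning algorithm is obtained for inputs in the cube. Whether this cascade admits a faster rate is left open.

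**Key words:** Discrete perceptron, cascade model, universal approximation, output gate, Kakeya construction

## 1. Introduction

A discrete perceptron reports on which side of a hyperplane its input lies. A network with one hidden layer passes the reports of several perceptrons to an output gate. In the cascade of Genç and Güzeliş [1], each stage complements its output or not according to a selector signal, so the gate is the parity function. The same classifier is known as the parity machine [2, 3].

Constructive algorithms [1, 3, 4, 5] are designed to realize any labeling of a finite training set. This says little about new inputs: the test accuracy reported in [1] for the two-spirals problem is about 67%. Before a learning algorithm is blamed, one should know whether the model can approximate the target classes at all, and how this depends on the gate.

For a linear output unit, universal approximation is classical [6, 7]. Leshno et al. [8] characterized the activation functions for which it holds. These results use the fact that the networks form a linear space, which is how the problem is reduced to one dimension. A general gate offers no such structure. Exact representation cannot replace it, since even the indicator of a square is not a linear combination of indicators of half-planes [9].

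The work presented here fixes the activation to be the step function and characterizes the gates. There is an obvious obstruction. Along a straight line each perceptron switches at most once, so a gate whose output can then change only a bounded number of times cannot approximate fine stripes. It is proven that this is the only obstruction: *a family of gates that is universal on an interval is universal in every dimension*. Moreover, the alternation $a$ alone guarantees an error $O(1/\log a)$ for regular targets under the uniform distribution, and no better guarantee in terms of $a$ is possible.

The construction belongs to the family of Perron trees and Venetian blinds, which give Kakeya sets of optimal logarithmic size [10]. The closest earlier results are those of Nikodym [11], Davies [12], Falconer [13], and Csörnyei [14], in which a set is covered by lines or hyperplanes that add no measure to it. For particular gates, such as parity or an OR of two-input ANDs, qualitative universality can be derived from results of that kind. The new ingredient is that the hyperplanes are *ordered*, so that outside a small set their outputs form a thermometer code. This makes the values of the gate off a single path irrelevant. The lower bound is an application of Katz's maximal inequality [15, 16], and alternation is a variant of the quantity in Markov's theorem on negations [17].

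In Section 2, the model is defined. Section 3 describes the construction and proves its convergence. The criterion and the rate are established in Section 4. Section 5 returns to the cascade, and Section 6 concludes the paper.

## 2. Model

A *perceptron* is a function on $\mathbb R^d$ of the form $\mathbf 1[w\cdot z+b>0]$ or $\mathbf 1[w\cdot z+b\ge0]$, where $w=0$ is allowed. Thus constants and complements of perceptrons are perceptrons.

Let $(\mathcal Y,\rho)$ be a separable metric space. A *gate* is a map $g:\{0,1\}^p\to\mathcal Y$, and it is *Boolean* if $\mathcal Y=\{0,1\}$. A *$g$-network* is a function
$$z\mapsto g(f_1(z),\dots,f_p(z)),$$
where the $f_i$ are arbitrary perceptrons, not necessarily distinct.

A stage of the cascade [1] with perceptron output $f$ and selector $u$ passes on $\bar uf+u\bar f=u\oplus f$. A cascade of $p$ stages is therefore a network with the $p$-input parity gate.

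Lebesgue measure is written $|\cdot|$, and diameters refer to the maximum norm.

**Definition 1 (Universality)** *A family $\mathcal G$ of gates is universal for a Borel probability measure $\mu$ on $\mathbb R^d$ if, for every Borel map $F:\mathbb R^d\to\mathcal Y$ and every $\varepsilon>0$, there is a $g$-network $f$ with $g\in\mathcal G$ and $\mu\{z:\rho(f(z),F(z))\ge\varepsilon\}<\varepsilon$.*

**Definition 2 (Alternation)** *A sequence $v_0,\dots,v_m\in\{0,1\}^p$ is a monotone path if each coordinate changes at most once along it, in either direction. The alternation $\operatorname{alt}(g)$ of a Boolean gate is the largest $m$ for which some monotone path has $g(v_{j-1})\ne g(v_j)$ for all $j=1,\dots,m$.*

Clearly $\operatorname{alt}(g)\le p$, with equality for parity.

**Definition 3 (Regular set)** *For a Borel set $A\subset[0,1]^d$, let $\partial_rA$ consist of the points of the cube that are within maximum-norm distance $r$ of a point of the cube in the other class. The set $A$ is $(\kappa,\alpha)$-regular, where $0<\alpha\le1$, if $|\partial_rA|\le\kappa r^\alpha$ for all $0<r\le1$.*

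Convex sets and domains with a Lipschitz boundary are regular with $\alpha=1$. For a Boolean gate, $\operatorname{err}(g,A)$ denotes the infimum, over $g$-networks $f$, of $|\{z\in[0,1]^d:f(z)\ne\mathbf 1_A(z)\}|$.

**Property 1** *Let $h_1,\dots,h_m$ be perceptrons and let $v_0,\dots,v_m\in\{0,1\}^p$ be a monotone path. There are perceptrons $f_1,\dots,f_p$ whose output vector is $v_j$ wherever the output vector of $h_1,\dots,h_m$ is $1^j0^{m-j}$.*

Indeed, if coordinate $i$ is constant on the path, take $f_i$ to be that constant. If it rises between $v_{l-1}$ and $v_l$, take $f_i=h_l$. If it falls there, take $f_i=1-h_l$. □

**Property 2** *If $\operatorname{alt}(g)\ge2m+1$, then every binary word $y_0,\dots,y_m$ equals $g(v_0),\dots,g(v_m)$ for some monotone path.*

To see this, take an alternating path $v'_0,\dots,v'_{2m+1}$ and choose $v_j\in\{v'_{2j},v'_{2j+1}\}$. □

## 3. Algorithm

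Let $d\ge2$, $k=d-1$, and $T=[0,1]^k$. Points are written $z=(t,x)$ with $t\in\mathbb R^k$ and $x\in\mathbb R$.

**Definition 4 (Sweep)** *A sweep is a sequence of affine functions $G_0=0,G_1,\dots,G_{m+1}=1$ of $t$. Step $j$ is the pair $(G_j,G_{j+1})$. Some steps are marked. A marked step has constant thickness $c_j=G_{j+1}-G_j>0$ and carries an axis-parallel box $B_j\subset T$. Its tile and its core are*
$$\pi_j=\{(t,x):t\in B_j,\ G_j(t)\le x<G_{j+1}(t)\},$$
$$E_j=\{(t,x):t\in B_j,\ G_l(t)\le x\text{ for all }l\le j,\ G_l(t)>x\text{ for all }l>j\}.$$
*The loss of the sweep is $L=1-\sum_j|E_j|$, where the sum is over marked steps.*

The functions $G_l$ may cross one another. The cores are disjoint subsets of $[0,1]^d$, and $E_j\subset\pi_j$. On $E_j$, the perceptrons
$$h_l(t,x)=\mathbf 1[x\ge G_l(t)],\qquad l=1,\dots,m,\tag{1}$$
have the output vector $1^j0^{m-j}$. The aim is to make the tiles small while keeping the loss small.

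The basic operation uses lists of affine functions of one variable $u$. For an integer $n\ge1$, define
$$P_{n-1}=\Big(u-\frac{n-1}{n}\Big),\qquad P_j=\frac12\Big(P_{j+1},\frac1n,P_{j+1},\frac1n\Big),\quad j=n-2,\dots,0.\tag{2}$$
Commas denote concatenation, and the factor $\frac12$ multiplies every term. The terms of $P_j$ add up to $u-j/n$. The two constants inserted in forming $P_j$ are marked with the interval $[(j+1)/n,1]$, and copies of a term keep its mark.

For example, when $n=2$,
$$P_0=\Big(\frac u2-\frac14,\ \frac14,\ \frac u2-\frac14,\ \frac14\Big).$$
At $u=1/2$ the nonconstant terms vanish, and the marked terms account for the whole sum. In general, all copies of $P_j$ are compressed into a short total length when $u$ is near $j/n$.

Let $\tilde P_0$ be obtained from $P_0$ by replacing $u$ with $1-u$ and reflecting the marked intervals about $1/2$. For an integer $R\ge1$, let $\Lambda(n,R)$ be the list $R^{-1}(P_0,\tilde P_0)$ repeated $R$ times. Its partial sums, including the empty one, run from $0$ to $1$.

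**Lemma 1** *The list $\Lambda(n,R)$ has the following properties.*

*(a) It has at most $3R2^n$ terms. For $1\le i<n$, the terms marked with $[i/n,1]$ add up to $1/n$, and so do those marked with $[0,1-i/n]$.*

*(b) For every real $u$, all partial sums are within $(|u|+1)/R$ of $[0,1]$.*

*(c) For $u\in[0,1]$ there is a set $X(u)$ of length at most $6/n$ with the following property. For each $x\in[0,1)\setminus X(u)$, the partial sums pass from being $\le x$ to being $>x$ exactly once and never return. They do so at a marked term whose interval contains $u$.*

**Proof** By Eq. (2), $P_0$ has $3\cdot2^{n-1}-2$ terms. Exactly $2^i$ of them are marked with $[i/n,1]$, and each of these equals $2^{-i}/n$. This gives (a).

The other parts rest on the following claim:
$$\text{all partial sums of }P_j\text{ are within }1/n\text{ of the segment joining }0\text{ and }u-j/n.\tag{3}$$
This is clear for $j=n-1$. For smaller $j$, put $W=u-j/n$. The first copy of $\frac12P_{j+1}$ runs from $0$ to $W/2-1/(2n)$, and the second runs from $W/2$ to $W-1/(2n)$. These four endpoints are within $1/(2n)$ of the segment joining $0$ and $W$. By induction, the partial sums in either copy deviate by at most another $1/(2n)$. This proves (3).

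In a repetition starting at $l/R$, the partial sums are therefore within $1/(nR)$ of $l/R+R^{-1}\operatorname{conv}\{0,u,1\}$. This gives (b).

For (c), choose $j\in\{0,\dots,n-1\}$ with $j/n\le u\le(j+1)/n$. The list $P_0$ consists of $2^j$ blocks equal to $2^{-j}P_j$, together with positive constants marked with $[i/n,1]$ for $i\le j$. These intervals contain $u$. By (3), the partial sums across one block, including both endpoints, lie in a closed interval of length at most $3\cdot2^{-j}/n$. The same decomposition applies to $\tilde P_0$, with $1-u$ in place of $u$.

Let $X(u)$ be the union of the corresponding intervals over all blocks of $\Lambda(n,R)$. Its length is at most $6/n$. If $x\notin X(u)$, the partial sums across any one block stay on the same side of $x$. Every term outside the blocks is positive. Thus the level $x$ can be crossed only upward, and only at a marked term whose interval contains $u$. Since $0\le x<1$, it is crossed exactly once. □

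The construction is given in Table 1. Its parameters are integers $q,n\ge2$, $S\ge1$, and $n_1,\dots,n_S\in\{1,\dots,n\}$.

**Table 1.** Construction of a sweep.

| Step | Operation |
|---|---|
| 1 | Set $G_j=j/q$ for $0\le j\le q$, and mark every step with the box $T$. These tiles form generation $0$. Set $s=1$. |
| 2 | Select some or all tiles of generation $s-1$. Set $R_s=q(4n)^s$, and let $i\in\{1,\dots,k\}$ satisfy $i\equiv s\pmod k$. |
| 3 | For each selected step $j$, let $[\xi,\xi+\ell]$ be the $i$th side of $B_j$, and put $u=(t_i-\xi)/\ell$. Replace the step by the functions $G_j+c_j\Gamma(u)$, where $\Gamma$ runs through the partial sums of $\Lambda(n_s,R_s)$. |
| 4 | Mark each new step that comes from a term marked with an interval $J$. Its box is $B_j$ with the $i$th side replaced by $\xi+\ell J$. These tiles form generation $s$. Steps that were not selected keep their marks. |
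| 5 | If $s<S$, increase $s$ by 1 and go to Step 2. |

### 3.1. Convergence of the algorithm

Let $L_s$ be the loss after round $s$, and let $V_s$ be the total volume of the tiles selected in that round.

**Lemma 2** *For any selections in Table 1, the following hold.*

*(a) $L_0=0$ and $L_s\le L_{s-1}+6V_s/n_s+2^{1-s}/q$.*

*(b) The sum of the volumes of all current tiles is at most 1.*

*(c) If $r\ge3/q$, the tiles of generation $s$ with diameter greater than $r$ have total volume at most $k(2/3)^{\lfloor s/k\rfloor}/r$.*

*(d) The final sweep satisfies $\log(m+1)\le C\big(\sum_sn_s+S\log q+S^2\log n\big)$, with $C$ absolute.*

**Proof** Every side of a box of generation $s-1$ has length at least $n^{-(s-1)}$. By Lemma 1(a), the thicknesses in this generation add up to at most $2^{s-1}$.

For $t\in T$, the variable $u$ in Step 3 satisfies $|u|+1\le2/\ell$. By Lemma 1(b), the functions inserted into step $j$ lie, on all of $T$, between $G_j-\beta_j$ and $G_{j+1}+\beta_j$, where
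$$\beta_j=\frac{2c_jn^{s-1}}{R_s},\qquad\sum_{j\text{ selected}}\beta_j\le\frac{2^{-s}}q.\tag{4}$$

(a) Discard two kinds of points from the old cores:

1. points with $x\in[G_j(t)-\beta_j,G_j(t)]\cup[G_{j+1}(t),G_{j+1}(t)+\beta_j]$ for some selected $j$;
2. points of a selected tile $\pi_j$ with $(x-G_j(t))/c_j\in X(u)$.

Their measures are at most $2^{1-s}/q$ and $6V_s/n_s$, respectively.

Consider a remaining point of an old core $E_{j'}$. If $j<j'$ is selected, then $x>G_{j+1}(t)+\beta_j$, so the point lies above all functions inserted into step $j$. Similarly, it lies below all functions inserted into a step $j>j'$. If $j'$ is not selected, the point stays in its core. If $j'$ is selected, Lemma 1(c) places the point in a new core. This proves (a).

(b) By Lemma 1(a), the total volume of the tiles replacing $\pi$ is
$$|\pi|\cdot\frac2{n_s}\sum_{l=1}^{n_s-1}\Big(1-\frac l{n_s}\Big)\le|\pi|.$$

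(c) Write $\ell_i(\pi)$ for the length of the $i$th side of the box of $\pi$. When coordinate $i$ is used, the tiles $\pi'$ replacing $\pi$ satisfy
$$\sum_{\pi'}|\pi'|\,\ell_i(\pi')=|\pi|\,\ell_i(\pi)\cdot\frac2{n_s}\sum_{l=1}^{n_s-1}\Big(1-\frac l{n_s}\Big)^2\le\frac23|\pi|\,\ell_i(\pi).$$
When another coordinate is used, this sum does not increase. Hence, for each $i$, the sum of $|\pi|\,\ell_i(\pi)$ over generation $s$ is at most $(2/3)^{\lfloor s/k\rfloor}$.

By Eq. (4), all functions descending from one initial step stay within $1/q$ of that step on $T$. Every tile therefore has extent at most $3/q$ in the $x$ direction. Markov's inequality, applied to each of the $k$ sides, gives (c).

(d) Round $s$ multiplies the number of steps by at most $3R_s2^{n_s}$. □

**Theorem 1** *Let $d\ge1$, let $\mu$ be a Borel probability measure on $\mathbb R^d$, and let $r,\varepsilon\in(0,1]$. There are perceptrons $h_1,\dots,h_m$ and disjoint Borel sets $E_0,\dots,E_m$, some possibly empty, such that*
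$$\mu\Big(\bigcup_jE_j\Big)\ge1-\varepsilon,\qquad\operatorname{diam}E_j\le r,\qquad(h_1,\dots,h_m)=1^j0^{m-j}\text{ on }E_j.$$
*If $\mu$ is supported on $[0,1]^d$, one can have $\log(m+1)\le C_d\,\varepsilon^{-1}\log^3(e/(r\varepsilon))$.*

**Proof** For $d=1$, equally spaced thresholds suffice. Let $d\ge2$, and first let $\mu$ be Lebesgue measure on the cube. Run Table 1, selecting every tile, with
$$q=\Big\lceil\frac6{r\varepsilon}\Big\rceil,\qquad S=k\Big\lceil\log_{3/2}\frac{3k}{r\varepsilon}\Big\rceil,\qquad n_s=n=\Big\lceil\frac{18S}\varepsilon\Big\rceil.$$
By Lemma 2, the loss is at most $6S/n+2/q\le2\varepsilon/3$, and the tiles of diameter greater than $r$ have total volume at most $\varepsilon/3$. Keep the cores of the other tiles and use Eq. (1). Lemma 2(d) gives the size bound.

For general $\mu$, rescale and translate so that $\mu([0,1]^d)\ge1-\varepsilon/2$, adjusting $r$ accordingly. Apply the first case on $[-1,1]^d$, so that the set $Z$ not covered by the retained cores has $|Z|\le\varepsilon/2$. If $v$ is uniform on $[0,1]^d$, then
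$$\Pr(z-v\in Z)\le|Z|\quad\text{for every }z\in[0,1]^d.\tag{5}$$
By Fubini's theorem, some $v$ satisfies $\mu([0,1]^d\cap(Z+v))\le\varepsilon/2$. Translate the construction by this $v$. □

## 4. Approximation results

### 4.1. Universal gates

**Theorem 2** *For a family $\mathcal G$ of gates with values in a separable metric space $\mathcal Y$, the following are equivalent.*

*(a) $\mathcal G$ is universal for every Borel probability measure on $\mathbb R^d$, for every $d\ge1$.*

*(b) $\mathcal G$ is universal for Lebesgue measure on $[0,1]^d$, for some $d\ge1$.*

*(c) For every finite word $y_0,\dots,y_m$ in $\mathcal Y$ and every $\varepsilon>0$, there are $g\in\mathcal G$ and a monotone path with $\rho(g(v_j),y_j)<\varepsilon$ for all $j$.*

*For Boolean gates, these conditions hold if and only if $\sup_{g\in\mathcal G}\operatorname{alt}(g)=\infty$.*

**Proof** Clearly (a) implies (b).

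Assume (b). Divide the cube into $m+1$ equal stripes along the first coordinate, and let $F=y_j$ on stripe $j$. Choose a network that is within distance less than $\varepsilon$ of $F$ outside a set of measure less than $1/(m+1)$. By Fubini's theorem, some unit segment crossing the cube parallel to the first axis meets this set in length less than $1/(m+1)$. On this segment, choose a nonexceptional point in each stripe. Each perceptron changes at most once along the segment, so the hidden output vectors at these points form a monotone path. This proves (c).

Assume (c), and let $\mu$, $F$, and $\varepsilon$ be given. By Lusin's theorem, $F$ is continuous on a compact set $K$ with $\mu(K)>1-\varepsilon/2$. Choose $r$ such that $\rho(F(z),F(z'))<\varepsilon/2$ whenever $z,z'\in K$ are within distance $r$. Apply Theorem 1 with $r$ and $\varepsilon/2$.

Let $y_j$ be a value of $F$ on $E_j\cap K$, or any element of $\mathcal Y$ if this set is empty. By (c), there are a gate $g\in\mathcal G$ and a monotone path with $\rho(g(v_j),y_j)<\varepsilon/2$. Property 1 gives a $g$-network equal to $g(v_j)$ on $E_j$. Its distance from $F$ is less than $\varepsilon$ on $K\cap\bigcup_jE_j$, which has measure greater than $1-\varepsilon$. This proves (a).

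For Boolean gates, (c) applied to alternating words gives unbounded alternation. Property 2 gives the converse. □

### 4.2. Rate of approximation

A direct use of Theorem 1 would lose a power of $\log\log a$. This loss is avoided by refining only the tiles that meet both classes, and by working less accurately in later rounds.

**Theorem 3** *Let $d\ge2$ and let $A\subset[0,1]^d$ be $(\kappa,\alpha)$-regular. Every Boolean gate $g$ with $a=\operatorname{alt}(g)\ge2$ satisfies*
$$\operatorname{err}(g,A)\le\frac{C(d,\kappa,\alpha)}{\log a}.$$

**Proof** Constants in this proof depend only on $d,\kappa,\alpha$. Call a tile *mixed* if it meets both $A$ and $[0,1]^d\setminus A$. In Table 1, select exactly the mixed tiles. After round $s$, all mixed tiles then belong to generation $s$. Denote their total volume by $V_{s+1}$, also for $s=S$.

Put $r_s=(2/3)^{s/(2k)}$ and $\theta=(2/3)^{\alpha/(4k)}$, so that $r_s^\alpha=\theta^{2s}$. For an integer $n\ge2$, choose
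$$S=\Big\lceil\frac{\log n}{2\log(1/\theta)}\Big\rceil,\qquad n_s=\lceil n\theta^s\rceil,\qquad q=\lceil3n/r_S\rceil.$$

After round $s$, the mixed tiles of diameter greater than $r_s$ have total volume at most $\frac32kr_s$, by Lemma 2(c). The cores of the other mixed tiles are disjoint subsets of $\partial_{r_s}A$. By Lemma 2(b), the sum of $|\pi_j|-|E_j|$ over all tiles is at most $L_s$. Hence
$$V_{s+1}\le\tfrac32kr_s+\kappa r_s^\alpha+L_s\le C\theta^{2s}+L_s,\qquad0\le s\le S.\tag{6}$$
Substituting this into Lemma 2(a) gives
$$L_s\le\Big(1+\frac6{n_s}\Big)L_{s-1}+\frac{C\theta^s}n+\frac{2^{1-s}}n.$$
Since $\sum_{s\le S}1/n_s\le C\theta^{-S}/n\le C$, the product of the factors $1+6/n_s$ is bounded. Thus $L_S\le C/n$. As $\theta^{2S}\le1/n$, Eq. (6) also gives $V_{S+1}\le C/n$.

Give each step with an unmixed tile the label of that tile's class, and label the other steps arbitrarily. If $a\ge2m+1$, Properties 1 and 2 give a $g$-network that takes these labels on the cores. Its error is at most $L_S+V_{S+1}\le C/n$.

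Finally, $\sum_sn_s\le Cn$, while $S$ and $\log q$ are at most $C\log n$. Lemma 2(d) therefore gives $2m+1\le e^{C'n}$. Take $n=\lfloor(\log a)/C'\rfloor$. If this is less than 2, the assertion follows by enlarging the constant. □

### 4.3. Optimality of the rate

For even $a\ge2$, consider the gate
$$D_a(u)=(u_1\wedge u_2)\vee(u_3\wedge u_4)\vee\dots\vee(u_{a-1}\wedge u_a).$$
Its alternation is $a$: start with every pair equal to $(0,1)$, and move the pairs in turn through $(1,1)$ to $(1,0)$.

The following theorem of Katz [15, 16] is used. For a set $\Omega$ of $N$ unit vectors in $\mathbb R^2$, let
$$M_\Omega\varphi(z)=\max_{v\in\Omega}\ \sup_{R>0}\frac1{2R}\int_{-R}^R|\varphi(z+sv)|\,ds.$$
Then, with an absolute constant $C$,
$$|\{M_\Omega\varphi>\lambda\}|\le C\lambda^{-2}\log(N+1)\,\|\varphi\|_2^2\qquad(\lambda>0).\tag{7}$$

**Theorem 4** *Let $d\ge2$ and $0<\eta<1/2$. For every Borel set $A\subset[\eta,1-\eta]^d$ and every even $a\ge2$,*
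$$\operatorname{err}(D_a,A)\ge\frac{c\,\eta^2|A|}{\log a},$$
*where $c>0$ is absolute. Consequently, if $A$ is also regular and $|A|>0$, then*
$$\sup_{g:\ \operatorname{alt}(g)\ge a}\operatorname{err}(g,A)=\Theta\Big(\frac1{\log a}\Big)\qquad(a\to\infty).$$

**Proof** Let $U$ be the set on which a $D_a$-network equals 1, and let $Z=(U\triangle A)\cap[0,1]^d$.

For each pair of perceptrons, choose a unit vector in the plane of the first two coordinates that is orthogonal to the first weight vector. Choose its sign so that its inner product with the second weight vector is nonnegative. Let $\Omega$ be the set of these at most $a/2$ vectors. If both perceptrons of a pair equal 1 at $z$, they equal 1 along the whole ray $z+sv$, $s\ge0$, where $v$ is the vector of that pair.

Let $z\in A\cap U$. Its ray lies in $U$ and reaches the boundary of the cube at a time $s_0\in[\eta,\sqrt2]$. For $s_0-\eta<s<s_0$ the ray is outside $A$, and hence inside $Z$. Thus
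$$M_\Omega\mathbf 1_Z(z)\ge\frac{\eta}{2\sqrt2}>\frac\eta4,$$
where $M_\Omega$ acts on the first two coordinates.

Applying Eq. (7) on each planar slice and integrating over the other coordinates gives $|A\cap U|\le C\eta^{-2}|Z|\log a$. Since $|A|\le|A\cap U|+|Z|$, the lower bound follows. The last assertion follows from this bound and Theorem 3. □

## 5. Application to the cascade

### 5.1. Parity and other symmetric gates

Parity of $p$ inputs has alternation $p$. The cascade is therefore universal for every input distribution, and $p$ stages approximate a fixed regular set with error $O(1/\log p)$.

More generally, let $g$ be a symmetric Boolean gate with $p$ inputs. Let $\nu(g)$ be the largest value of $\min(j,p-j)$ for which $g$ differs on inputs of weights $j-1$ and $j$, with $\nu(g)=0$ for a constant gate.

**Corollary 1** *A family of symmetric Boolean gates satisfies the conditions of Theorem 2 if and only if $\nu$ is unbounded on it.*

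**Proof** Start at a weight $j$ attaining $\nu=\nu(g)$, and alternately turn off an initial 1 and turn on an initial 0. This shows that $\operatorname{alt}(g)\ge2\nu$.

Conversely, the gate $\mathbf 1[\text{weight}\ge j]$ has alternation at most $2j$, because once the weight is below $j$, at most $j-1$ coordinates can still fall. By complementation, its alternation is also at most $2(p-j+1)$. The gate $g$ is a function of at most $2\nu+1$ such gates, each with $\min(j,p-j)\le\nu$. Hence $\operatorname{alt}(g)\le(2\nu+1)(2\nu+2)$. □

### 5.2. Discrete weight space

**Corollary 2** *For a fixed regular set in $[0,1]^d$, $d\ge2$, error $O(1/\log p)$ is achieved by a cascade of $p$ stages whose weights and biases are integers with $2\log_2p+O_d(1)$ bits.*

**Proof** Start with a network from Theorem 3. Perceptrons that are constant on the cube can be replaced by constants. Normalize each other perceptron so that $\|w\|_\infty=1$, which forces $|b|\le d$. Round its coefficients to multiples of $p^{-2}$. Its output can change only where $|w\cdot z+b|\le(d+1)p^{-2}$, a set of volume at most $2(d+1)p^{-2}$. The total additional error is $O_d(1/p)$. Multiplication by $p^2$ gives the integer coefficients. □

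### 5.3. Generalization performance

**Corollary 3** *Fix $d\ge2$. There is a randomized algorithm that, from $N$ independent samples, constructs a cascade of $N^{o(1)}$ stages in polynomially many arithmetic operations. For every distribution of $(X,Y)$ on $[0,1]^d\times\{0,1\}$, its expected classification error tends to the Bayes error as $N\to\infty$.*

**Proof** For large $N$, put $\delta=1/\lceil\log N\rceil$, $\varepsilon=1/\log\log N$, and $r=\delta\varepsilon$. Draw $v$ uniformly from $[0,1]^d$ and subtract it from all inputs.

Let $\varphi_N$ be the majority-vote histogram classifier on the grid of side $\delta$. Such classifiers are consistent for every distribution when $\delta\to0$ and $N\delta^d\to\infty$ [18, Theorem 6.2]. This holds for each fixed $v$, and hence on average over $v$ by dominated convergence.

Construct the sweep in the proof of Theorem 1 on $[-1,1]^d$, with retained tiles of diameter at most $r$ and $|Z|\le\varepsilon$. It has $\log(m+1)=O((\log\log N)^4)$, so $m=N^{o(1)}$. For a retained tile, let $y_j$ be the value of $\varphi_N$ at its center. For the other steps, let $y_j=0$. Output the cascade
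$$y_0\oplus\bigoplus_{j:\ y_j\ne y_{j-1}}h_j,$$
with the translation by $v$ absorbed into the biases.

This cascade equals $y_j$ on core $j$. It can disagree with $\varphi_N$ only if $X-v$ lies in $Z$ or within $r$ of a grid hyperplane. By Eq. (5) and the uniformity of $v$, this has probability at most $\varepsilon+2dr/\delta=(2d+1)\varepsilon$, which tends to zero. The histogram and the sweep are both computed in polynomially many operations. □

## 6. Conclusion

The output gates that make one layer of discrete perceptrons universal in measure were characterized. Universality on an interval is necessary and sufficient, and for Boolean gates it is equivalent to unbounded alternation. For uniform inputs in dimension at least 2, and regular targets of positive volume away from the boundary of the cube, the error guaranteed by alternation $a$ has exact order $1/\log a$.

The cascade of [1] can therefore be trained to generalize on every distribution on the cube. The algorithm given here differs from the one in [1], and its guarantees require a number of stages exponential in the reciprocal of the error. The matching lower bound was proven for the gate $D_a$, not for parity. Whether cancellation modulo 2 allows the cascade to converge faster remains open.
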